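\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,times}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\err}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\av}{av}

\begin{document}

\title[Copies of a Contracting Observer and Privacy]{How Many Copies of a Contracting Observer Does Differential Privacy Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An observer that contracts at rate $\rho$ can be made differentially private by adding white noise to its output, with an error of order $\tau^{1/2}$, where $\tau=1/(1-\rho)$. This paper determines how far that error can be reduced by mechanisms that use the observer as a black box and evaluate its update map $N$ times per period. We consider contraction in a Euclidean norm, measurement deviations with bounded sum, and fixed privacy parameters $\epsilon>0$, $0<\delta\le1/2$. For a fixed state dimension $n>N$, the optimal worst-case root mean squared error is $\tau^{1/(4N)}$, up to a factor of order $\ln\tau$. The lower bound holds for all causal mechanisms, including nonlinear and biased ones with unlimited memory, for every $\delta<1$, and for scalar measurements. We also show that as $N\to\infty$, every such observer can be released with the error per coordinate of the best zero-forcing mechanism for a first-order linear filter, constant included.
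\end{abstract}

\maketitle

\section{Introduction}

Estimates of the state of an epidemic, a road network or a social network are often computed from personal data by a nonlinear observer. Le Ny \cite{LN} showed how to publish such estimates with a differential privacy guarantee \cite{DMNS}. If the observer contracts at rate $\rho<1$, it forgets a deviation of its input in about $\tau=1/(1-\rho)$ periods, and white Gaussian noise of size $\tau^{1/2}$ at its output hides a transient deviation. The method requires very little from the observer. Once the rate and the input gain are certified, one copy of the observer is run, and its equations play no further role. However, $\tau$ can be large (it is $250$ in the epidemiological example of \cite{LN}), and it is natural to ask how much of this noise is necessary.

For nonlinear systems, the method was extended to incrementally stable systems in \cite{KC}, and $\tau^{1/2}$ remains the best general guarantee that we know of. Much more is known for an explicitly given linear filter. Tree mechanisms \cite{DNPR,CSS,BFMNT}, zero-forcing equalization \cite{LP} and matrix factorizations \cite{FHU} release running or decayed sums with an error logarithmic in the horizon. This order is optimal \cite{HUU,HL}. Dvijotham et al.\ \cite{DMPST} study the memory that such mechanisms need. They reach the exponent $1/6$ with one buffer and give numerical lower bounds for classes of linear factorizations. Lower bounds on the number of evaluations of a black box are known for the private release of a single statistic of a dataset \cite{LRST,SS}.

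For an observer built on a large simulation model, the main cost is the evaluation of the model. We therefore allow a mechanism to evaluate the update map $N$ times per period, and leave its memory and its other computations unrestricted. The input and output perturbation schemes of \cite{LN} have $N=1$. For Euclidean contraction, summable deviations and fixed $(\epsilon,\delta)$ with $0<\delta\le 1/2$, we prove that the optimal error has exponent exactly $1/(4N)$ in $\tau$ whenever $N$ is smaller than the state dimension. With a single copy, the factor $\tau^{1/2}$ can thus be replaced by $\tau^{1/4}$, and by no smaller power. With fewer evaluations than state variables, the logarithmic error of the linear theory is out of reach. With enough evaluations it is recovered, with the constant of zero-forcing equalization.

The main result is the lower bound. It starts from a device familiar in matrix--vector query complexity \cite{SER}: a random orthogonal matrix stays random on the directions that were not queried. In dimension $N+1$, the mechanism misses one reflection per period, so that its error is a path folded at random along a sequence of hyperplanes. We show that a small folded path must be nearly flat at one of $N$ time scales, and that flatness betrays the input. The difficulty is that the mechanism chooses the hyperplanes adaptively and in secret, so the adversary must find the flat directions and time scales from the published signal.

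Section \ref{sec:problem} defines the model and states the lower bound. Section \ref{sec:fold} studies folded paths, and Section \ref{sec:lower} deduces the lower bound. Section \ref{sec:upper} gives the matching mechanisms, and Section \ref{sec:example} returns to the example of \cite{LN}.

\emph{Notation:} $|\cdot|$ is the Euclidean norm, and $(a,b]$ is a set of integers. For a signal $u$ and an interval $J$, $\av_J u$ is the mean of $u$ over $J$ and $\|u\|_J=(\av_J|u|^2)^{1/2}$. The unit step starting at time $j$ is $\one_{\ge j}$. For a stable transfer function $W$, $\|W\|_2$ is the $\ell_2$ norm of its impulse response. As in \cite{LN}, for $0<\delta\le1/2$ we let $\kappa>0$ be the solution of $\mathcal Q(\epsilon\kappa-1/(2\kappa))=\delta$, where $\mathcal Q$ is the standard Gaussian tail function.

\section{Problem Statement}\label{sec:problem}

\subsection{Contracting Observers}

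Fix $0<\rho<1$ and let $\tau=1/(1-\rho)$. An observer consists of a public initial state $z_0\in\R^n$ and maps $F_k:\R^n\times\R^m\to\R^n$. From the measurements $y$ it computes $z_k=F_k(z_{k-1},y_k)$, for $k\ge1$. We call it \emph{admissible} if, for all $k$ and all arguments,
\begin{equation}\label{eq:contract}
|F_k(x,y)-F_k(x',y')|\le\rho\,|x-x'|+|y-y'|.
\end{equation}

\begin{remark}\label{rem:normal}
The Luenberger-type observers of \cite[Section 4]{LN} that contract in a norm $|P^{1/2}x|$ take this form after a linear change of coordinates, which also normalizes the input gain. If contraction is certified only on a closed convex set, we let $F_k$ first project its state argument onto that set. Then \eqref{eq:contract} holds everywhere, and trajectories that stay in the set are unchanged.
\end{remark}

\subsection{Differential Privacy}

A randomized map $y\mapsto\hat z$ is $(\epsilon,\delta)$-differentially private if
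\[
\Prob_y(\hat z\in S)\le e^\epsilon\,\Prob_{y'}(\hat z\in S)+\delta
\]
for all measurable sets $S$ and all adjacent signals $y,y'$. Here two signals are adjacent if
\begin{equation}\label{eq:adj}
\sum_{k\ge1}|y_k-y_k'|\le1 .
\end{equation}
The lower bound uses only deviations at a single period. The geometrically decaying deviations of \cite{LN}, with amplitude $K_0$ and rate $\alpha$, include all single deviations of size $K_0$ and have sum at most $K_0/(1-\alpha)$. After rescaling, our lower bound therefore applies to them with a factor $K_0$, and our upper bounds with a factor $K_0/(1-\alpha)$.

\subsection{Mechanisms with a Limited Number of Evaluations}

\begin{definition}\label{def:mech}
An \emph{$N$-evaluation mechanism} is a randomized algorithm that is given $\rho$ and $z_0$. In period $k$ it receives $y_k$, evaluates $F_k$ at up to $N$ adaptively chosen points of $\R^n\times\R^m$, and publishes $\hat z_k\in\R^n$. It has no other access to the maps $F_k$. Its \emph{error} is the supremum of
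\[
\Big(\frac1T\sum_{k=1}^T\E|\hat z_k-z_k|^2\Big)^{1/2}
\]
over admissible observers, signals $y$ and horizons $T$. We denote by $\err_N$ the infimum of the errors of the $N$-evaluation mechanisms that are $(\epsilon,\delta)$-differentially private for every admissible observer.
\end{definition}

Any pre-filter or post-filter that does not evaluate the observer is free in this model, as is any correlation in the noise.

\begin{theorem}\label{thm:lower}
Let $N\ge1$, $\epsilon>0$ and $0\le\delta<1$. There are $c>0$ and $\tau_0$, depending only on $N,\epsilon,\delta$, such that for all $n\ge N+1$, $m\ge1$ and $\tau\ge\tau_0$,
\[
\err_N\ge c\,\frac{\tau^{1/(4N)}}{\ln\tau}.
\]
\end{theorem}

For $0<\delta\le1/2$, Theorem \ref{thm:upper} below gives $\err_N\le\kappa N\sqrt{2n}\,\lceil\tau^{1/N}\rceil^{1/4}$, so the exponent is exact.

\section{Randomly Folded Paths}\label{sec:fold}

This section defines a property of signals, called exposure. We show that the error of a private mechanism cannot have this property with probability much larger than $\delta$, whereas a small folded path almost always has it.

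Fix $N,\epsilon,\delta$ as in Theorem \ref{thm:lower}, and set
\[
d=N+1,\qquad \lambda=\frac{1-\delta}{14N},\qquad \gamma=\frac{\lambda e^{-\epsilon}}{d^2},\qquad \eta=\frac{\lambda\gamma^2}{6}.
\]
The parameters that grow with $\tau$ are
\begin{gather*}
K=\Big\lceil\frac{3d\ln\tau}{\lambda}\Big\rceil,\qquad L=\Big\lfloor\frac{\tau^{1/(2N)}}{K}\Big\rfloor,\qquad M=KL,\qquad T=M^{2N}\le\tau,\\
A=c_0\frac{\sqrt M}{K},\qquad A_r=\Big(\frac{28}{\gamma^2}\Big)^rA\quad(0\le r\le N).
\end{gather*}
The constant $c_0\in(0,1]$ depends only on $N,\epsilon,\delta$ and is chosen in the proof of Proposition \ref{prop:fold}. Thus $A$ has the order $\tau^{1/(4N)}/\ln\tau$. The letter $C$ denotes constants that depend on $N,\epsilon,\delta$, but not on $c_0$ or $\tau$. Throughout, $\tau$ is sufficiently large. In particular $A\ge4$, $A_N\le\eta M$ and $\lambda M\ge1$.

\subsection{Exposed Windows}

The \emph{root} $(0,T]$ is the only window of level $0$. A window of level $r<N$ is cut into $L$ equal \emph{segments}, each segment into $K$ equal \emph{blocks}, and each block into $M$ equal \emph{children}. The children are the windows of level $r+1$. Windows of level $N$ are single periods.

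For a window $J$ of level $r$ and a signal $u$ on $J$, define the cutoff
\[
\chi_J(u)=f(\|u\|_J)\frac{u}{\|u\|_J},\qquad f(t)=\max\{0,\min\{t,2A_r-t\}\},
\]
with $\chi_J(0)=0$. It equals $u$ when $\|u\|_J\le A_r$, vanishes when $\|u\|_J\ge2A_r$, and always has norm at most $A_r$. It is $1$-Lipschitz for $\|\cdot\|_J$, because $f$ is $1$-Lipschitz and $0\le f(t)\le t$.

\begin{definition}\label{def:exposed}
Let $e=(e_1,\dots,e_T)$ be a signal in $\R^d$. No window of level $N$ is exposed. For $r=N-1,\dots,0$ and a block $B$ in a window of level $r$, let
\[
\Psi_B(q)=\frac1M\sum_{J\text{ unexposed child of }B}\av_J\chi_J(e-q),\qquad q\in\R^d .
\]
For $i\in\{1,2\}$ and a unit vector $\nu$, the block $B$ is \emph{$i$-balanced at $(q,\nu)$} if
\begin{enumerate}
\item[(a)] at most $\lambda\gamma M$ of its children have $\|e-q\|_J>iA_{r+1}/4$, and
\item[(b)] $|\langle\nu,\Psi_B(q)\rangle|\le i\eta$.
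\end{enumerate}
A segment is \emph{flat} if there is one pair $(q,\nu)$ at which all but at most $\lambda K$ of its blocks are $1$-balanced. A window of level $r$ is \emph{exposed} if all but at most $\lambda L$ of its segments are flat.
\end{definition}

Informally, the block averages in a flat segment stay near one hyperplane, once we discard the children that are too large or are already exposed at a finer scale. All these conditions are semialgebraic, hence measurable. By induction on the level, \emph{whether a window is exposed depends only on the restriction of $e$ to it, and does not change if one isometry of $\R^d$ is applied to that restriction}.

\subsection{Effect of Privacy}

\begin{proposition}\label{prop:priv}
Let $e$ be a random signal and $v_1,\dots,v_T$ random unit vectors in $\R^d$. Suppose that each $v_j$ is uniform on the sphere and independent of $(e_1,\dots,e_{j-1})$. Suppose also that
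\begin{equation}\label{eq:shift}
\E\,\varphi(e)\le e^\epsilon\,\E\,\varphi(e+tv_j\one_{\ge j})+\delta+\lambda
\end{equation}
for all $j\le T$, $t\in[0,1]$ and measurable $\varphi$ with values in $[0,1]$. Then
\[
\Prob\big(\text{the root is exposed and }\max_{k\le T}|e_k|\le\tau\big)\le\delta+(9N+2)\lambda .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: a test.} Let $\mathcal N$ be the product of an $\eta/2$-net of the ball of radius $2\tau$ and an $\eta/(2A_N)$-net of the unit sphere. We can take $|\mathcal N|\le\tau^{3d}\le e^{\lambda K}$. We predict the hyperplane of a segment by the randomized weighted majority rule \cite{LW}. For each block $B$, draw a pair from $\mathcal N$ with probability proportional to $2^{-l}$, where $l$ is the number of earlier blocks of the same segment that are not $2$-balanced at this pair. Call $B$ a \emph{mistake} if it is not $2$-balanced at the pair drawn for it.

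Say that a time $j$ is \emph{flagged at level $r<N$} if the block of level $r$ containing $j$ is not a mistake and has at least $3\lambda M$ unexposed children lying entirely after $j$. Let $\varphi_j(e)$ be the probability, over the draws, that $j$ is flagged at some level.

\emph{Step 2: exposed signals are flagged.} Fix $e$ with $\max|e_k|\le\tau$ and with exposed root. If $(q,\nu)$ witnesses that a segment is flat, then $|q|\le2\tau$ by (a). The map $\Psi_B$ is $1$-Lipschitz and bounded by $A_N$. Hence there is a point of $\mathcal N$ at which all but $\lambda K$ blocks of this segment are $2$-balanced. If $p_i$ is the probability of a mistake at the $i$th block, that block multiplies the total weight by $1-p_i/2$. Therefore
\[
2^{-\lambda K}\le|\mathcal N|\exp\Big(-\frac12\sum_{i=1}^Kp_i\Big),\qquad\text{so that}\qquad\sum_{i=1}^Kp_i\le4\lambda K .
\]

Let $j$ be uniform in $(0,T]$. For some $r<N$, the window of level $r$ containing $j$ is exposed and that of level $r+1$ is not. If $j$ is not flagged, one of the following occurs at that level.
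\begin{itemize}
\item $j$ lies in a segment that is not flat, within an exposed window.
\item $j$ lies in a block that is a mistake, within a flat segment.
\item $j$ lies in one of the last $\lceil3\lambda M\rceil$ unexposed children of a block.
\end{itemize}
For each fixed level, these events have probabilities at most $\lambda$, $4\lambda$ and $4\lambda$. Thus
\begin{equation}\label{eq:flag}
\frac1T\sum_{j=1}^T\varphi_j(e)\ge1-9N\lambda .
\end{equation}

\emph{Step 3: shifted signals are not flagged.} Now let $e$ be random, fix $j$ and $r$, and apply the test to $e+tv_j\one_{\ge j}$, with $t$ uniform in $[0,1]$ and independent of everything else. Let $B$ be the block of level $r$ containing $j$. The pair $(q,\nu)$ drawn for $B$ is a function of $e_1,\dots,e_{j-1}$ and an independent seed. So it does not depend on $t$, and it is independent of $v_j$. The event $|\langle\nu,v_j\rangle|<\gamma$ therefore has probability at most $d\gamma$.

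Fix $e$, $v_j$ and the seed outside this event, and suppose that $j$ is flagged at level $r$ for two values $t$ and $t'$. We compare the two values of $\langle\nu,\Psi_B(q)\rangle$. The children before $j$ contribute equally to both. The child containing $j$ contributes at most $A_N/M\le\eta$ in absolute value to each. The children after $j$ are translated, so the same ones are unexposed in both cases, and there are at least $3\lambda M$ of these.

By (a) for the value $t$, all but $\lambda\gamma M$ of these children have norm at most $A_{r+1}/2$ around $q$. For each of them $\chi_J$ acts as the identity at both $t$ and $t'$, and its contribution changes by exactly $(t'-t)\langle\nu,v_j\rangle/M$. Each of the others changes by at most $|t'-t|/M$. By (b),
\[
(2\lambda\gamma-\lambda\gamma)\,|t'-t|-2\eta\le4\eta ,
\]
that is, $|t'-t|\le\gamma$. Summing over the levels gives
\[
\E\,\varphi_j(e+tv_j\one_{\ge j})\le N(d+1)\gamma\le\lambda e^{-\epsilon}.
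\]
Averaging \eqref{eq:shift} over $t$, we get $\E\,\varphi_j(e)\le\delta+2\lambda$ for every $j$. Together with \eqref{eq:flag}, this proves the proposition.
\end{proof}

\subsection{Effect of Folding}

\begin{definition}
Fix points $x_1,\dots,x_{2T}$ and affine hyperplanes $H_1,\dots,H_{2T}$ in $\R^d$. Let $R_k$ be the reflection in $H_k$, and let $s_1,\dots,s_{2T}$ be independent uniform bits. The associated \emph{folded path} is
\[
e_k=g_k(x_k),\qquad g_k=R_1^{s_1}\circ\dots\circ R_k^{s_k}.
\]
\end{definition}

\begin{proposition}\label{prop:fold}
For a suitable choice of $c_0$, the following holds. Let $e$ be a folded path with $\frac1{2T}\sum_{k\le2T}\E|e_k|^2\le A^2/8$. Suppose that $H_1,\dots,H_T$ all pass within distance $\tau^2$ of a point $o$ with $|o|=\tau^4$. Then the root is exposed with probability at least $1-1/\tau$.
\end{proposition}

The idea is to count the directions that the folds nearly preserve. The hypothesis on $o$ gives one such direction over the root. Within a window, a child either preserves one more direction, in which case it is handled by induction, or it scrambles all the remaining ones, which then average out. Since no fold preserves all $N+1$ directions, the induction has $N$ levels.

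\begin{proof}
Let $\mathcal F_k$ be generated by $s_1,\dots,s_k$, let $G_k$ be the linear part of $g_k$, and let $u_k$ be a unit normal to $H_k$. The mean of $R_k^{s_k}$ is the orthogonal projection $\pi_k$ onto $H_k$, whose linear part is $\Pi_k=I-u_ku_k^T$. Write $\Pi_{(a,b]}=\Pi_{a+1}\cdots\Pi_b$, so that $\E[G_b\mid\mathcal F_a]=G_a\Pi_{(a,b]}$.

Azuma's inequality, applied to each coordinate, shows that a martingale $X$ in $\R^d$ with steps bounded by constants $b_i$ satisfies
\begin{equation}\label{eq:azuma}
|X_{\rm final}-X_{\rm initial}|\le\Big(2dK\sum_ib_i^2\Big)^{1/2}
\end{equation}
except with probability $2de^{-K}$. We apply this below to a deterministic list of at most $3NT$ martingales. We work on the event, of probability at least $1-1/\tau$, on which all these bounds hold.

\emph{Step 1: a center.} Choose $t_*\in(T,2T]$ with $\E|e_{t_*}|^2\le A^2/4$. For $0\le k\le T$ let
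\[
q_k=\E[e_{t_*}\mid\mathcal F_k]=g_k(\bar x_k),\qquad \bar x_k=\pi_{k+1}\circ\dots\circ\pi_{t_*}(x_{t_*}).
\]
The steps of this martingale are $\pm G_{k-1}(\bar x_k-\bar x_{k-1})$, so they have deterministic lengths $\ell_k$. With the deterministic vectors $w_k=x_k-\bar x_k$, we have
\begin{equation}\label{eq:normal}
e_k=q_k+G_kw_k,\qquad\sum_{k\le T}\ell_k^2\le A^2/4,\qquad\|w\|_{(0,T]}\le A .
\end{equation}
The last bound holds because $\E|q_k|^2\le A^2/4$ and $\E\|e\|_{(0,T]}^2\le A^2/4$.

\emph{Step 2: slow windows.} Call a window $I$ of level $r$ \emph{slow} if there is a subspace $U$ of dimension $r+1$ on which $\Pi_I$ multiplies $(r+1)$-dimensional volume by at least $2^{-r-1}$. This property is deterministic. No window of level $N$ is slow, because $\Pi_k$ is singular.

The root is slow. Indeed, $H_k$ contains $\bar x_{k-1}$, and $|\bar x_{k-1}|\le|q_0|+\sum_{i\le T}\ell_i\le A\sqrt T\le\tau$. Hence $|\langle u_k,o\rangle|\le2\tau^2$, and $|\Pi_{(0,T]}o-o|\le2\tau^3\le|o|/2$.

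In view of \eqref{eq:normal}, it now suffices to prove the following claim.
\begin{equation}\label{eq:claim}
\text{A slow window $I$ of level $r$ with $\|w\|_I\le2A_r$ is exposed.}
\end{equation}
We use downward induction on $r$. The case $r=N$ is vacuous.

Let $I=(a_0,b_0]$ be such a window with $r<N$, and fix its subspace $U$. Put $U_k=\Pi_{(k,b_0]}U$ for $a_0\le k\le b_0$, and let $\vartheta_k$ be the length of the projection of $u_k$ onto $U_k$. The map $\Pi_k:U_k\to U_{k-1}$ multiplies volume by $(1-\vartheta_k^2)^{1/2}\le 1$. Therefore
\begin{equation}\label{eq:angles}
\sum_{k\in I}\vartheta_k^2\le(r+1)\ln4\le2N .
\end{equation}
We always have $\dist(\Pi_kx,U_{k-1})\le\dist(x,U_k)$. If a child $J=(a,b]\subset I$ is not slow, then moreover
\begin{equation}\label{eq:half}
\dist(\Pi_Jx,U_a)\le\tfrac12\dist(x,U_b)\qquad\text{for all }x\in\R^d .
\end{equation}
To see this, let $x\notin U_b$. The volume factor of $\Pi_J$ on $U_b+\R x$ is less than $2^{-r-2}$. It equals the factor on $U_b$, which is at least $2^{-r-1}$, times the ratio of the two distances.

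\emph{Step 3: calm segments.} Call a segment $S$ of $I$ \emph{calm} if
\[
\sum_{k\in S}\ell_k^2\le\frac{A^2}{\lambda L},\qquad\sum_{k\in S}\vartheta_k^2\le\frac{6N}{\lambda L},\qquad\|w\|_S^2\le\frac{12A_r^2}{\lambda}.
\]
By \eqref{eq:normal}, \eqref{eq:angles} and the assumption on $\|w\|_I$, each condition fails for at most $\lambda L/3$ segments. So it suffices to show that a calm segment $S=(a_1,b_1]$ is flat. Let $q=q_{a_1}$ and $V=G_{a_1}U_{a_1}$. Since $\dim V=r+1<d$, we can choose a unit vector $\nu\perp V$. Put
\[
\omega=A\sqrt{K/L}=AK/\sqrt M=c_0 .
\]
By \eqref{eq:azuma},
\begin{equation}\label{eq:center}
|q_k-q|\le C\omega\qquad\text{for all }k\in S .
\end{equation}

Because $S$ is calm, the fraction of its children with $\|w\|_J>A_{r+1}/8$ is at most $768A_r^2/(\lambda A_{r+1}^2)\le\lambda^2\gamma$. So all but $\lambda K$ of its blocks have at most $\lambda\gamma M$ such children. If $C\omega\le1/2\le A/8$, then \eqref{eq:normal} and \eqref{eq:center} show that these blocks satisfy condition (a) with $i=1$. It remains to prove, for every block $B$ of $S$, that
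\begin{equation}\label{eq:goal}
\dist(\Psi_B(q),V)\le C\omega .
\end{equation}
Taking $c_0$ so small that $C\omega\le\eta$ in \eqref{eq:center} and \eqref{eq:goal} then gives (b), and completes the induction.

\emph{Step 4: proof of \eqref{eq:goal}.} For a child $J=(a,b]$ of $B$, let
\[
Y_J=\one\{J\text{ is unexposed}\}\,\av_J\chi_J\big((G_kw_k)_{k\in J}\big).
\]
Then $|Y_J|\le A_{r+1}\le CA$. By \eqref{eq:center}, $\Psi_B(q)$ is within $C\omega$ of $\frac1M\sum_JY_J$. If $J$ is slow then $Y_J=0$: either $\|w\|_J>2A_{r+1}$ and the cutoff vanishes, or $J$ is exposed by the induction hypothesis. Let $J_1,\dots,J_p$, with $p\le M$, be the children of $B$ that are not slow, in increasing order, and write $Y_i=Y_{J_i}$.

Exposure is invariant under isometries, so $Y_J=G_aY_J'$, where $Y_J'$ depends only on the bits $s_k$ with $k\in J$. For $i>K$, let $t_i$ be the last period of $J_{i-K}$, and write $J_i=(a,b]$. Then
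\[
Z_i:=\E[Y_i\mid\mathcal F_{t_i}]=G_{t_i}\,\Pi_{(t_i,a]}\,\E Y'_{J_i}.
\]
The interval $(t_i,a]$ contains $K-1$ children that are not slow. By \eqref{eq:half}, the deterministic vector $\Pi_{(t_i,a]}\E Y'_{J_i}$ is within $2^{1-K}A_{r+1}\le C\omega$ of its projection $v$ onto $U_{t_i}$.

Consider the martingale $G_k\Pi_{(k,t_i]}v$, for $a_1\le k\le t_i$. It starts in $V$ and ends at $G_{t_i}v$. Its step at time $k$ has length $|\langle u_k,\Pi_{(k,t_i]}v\rangle|\le\vartheta_kA_{r+1}$, because $\Pi_{(k,t_i]}v\in U_k$. Since $S$ is calm, \eqref{eq:azuma} gives
\begin{equation}\label{eq:means}
\dist(Z_i,V)\le C\omega .
\end{equation}

Finally, within each residue class of $i$ modulo $K$, the vectors $Y_i-Z_i$ with $i>K$ are martingale differences. There are at most $M/K$ of them, and each has length at most $2A_{r+1}$. By \eqref{eq:azuma}, each class has a sum of length at most $CA\sqrt M$. Hence
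\[
\frac1M\Big|\sum_{i\le p}Y_i-\sum_{K<i\le p}Z_i\Big|\le\frac{CAK+CAK\sqrt M}{M}\le C\omega .
\]
With \eqref{eq:means}, this proves \eqref{eq:goal}. At each level, we applied \eqref{eq:azuma} at most $T$ times for \eqref{eq:center}, at most $T$ times for \eqref{eq:means}, and at most $T$ times for the residue classes, as announced.
\end{proof}

\section{Lower Bound for Black-Box Mechanisms}\label{sec:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We may assume that $n=d=N+1$ and $m=1$, by using observers that ignore the other coordinates and set the extra states to zero. Consider a private $N$-evaluation mechanism with error $D$, and suppose that $D^2\le2^{-11}\lambda A^2$. We derive a contradiction, which proves the theorem.

\emph{The observer.} Fix a unit vector $h$ and an initial state with $|z_0|=\tau^4$. Let $O_1,O_2,\dots$ be independent Haar-distributed orthogonal $d\times d$ matrices, and let
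\begin{equation}\label{eq:hard}
F_k(x,y)=\rho\,O_kx+hy .
\end{equation}
This observer is admissible. Independently, let the $y_k$ be independent centered Gaussian variables with standard deviation $e^\epsilon/\lambda$. Define
\[
\Omega_k=O_k\cdots O_1,\qquad v_k=\Omega_k^Th,\qquad\Phi_k(x)=\Omega_k\Big(x+z_0+\sum_{j\le k}\rho^{-j}y_jv_j\Big).
\]
Each $\Phi_k$ is an isometry, $\Phi_k=O_k\Phi_{k-1}+\rho^{-k}y_kh$, and $z_k=\rho^k\Phi_k(0)$. We express the error in the frame that moves with the observer, by setting
\[
e_k=\Phi_k^{-1}(\rho^{-k}\hat z_k).
\]
Then $|e_k|=\rho^{-k}|\hat z_k-z_k|$. Since $\rho^{-2T}\le16$ for $\tau\ge2$,
\begin{equation}\label{eq:ms}
\E\|e\|_{(0,2T]}^2\le256D^2\le\lambda A^2/8 .
\end{equation}

\emph{The error satisfies Proposition \ref{prop:priv}.} By causality, $e_1,\dots,e_{j-1}$ are functions of $y$, of $O_1,\dots,O_{j-1}$ and of the random coins of the mechanism. Given these, $v_j=\Omega_{j-1}^TO_j^Th$ is uniform on the sphere.

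Next, fix the matrices, and let $y'$ be obtained from $y$ by adding $\rho^jt$ to $y_j$, where $t\in[0,1]$. For any published signal, the errors $e$ and $e'$ computed with respect to $y$ and $y'$ satisfy $e=e'+tv_j\one_{\ge j}$. Privacy therefore gives
\[
\E_y\,\varphi(e)\le e^\epsilon\,\E_{y'}\,\varphi(e'+tv_j\one_{\ge j})+\delta .
\]
The laws of $y$ and $y'$ are within $\lambda e^{-\epsilon}$ in total variation. Averaging over $y$ and the matrices yields \eqref{eq:shift}. (Such averaging over inputs is standard, see e.g.\ \cite{BDKT}.)

\emph{The error is a mixture of folded paths.} An evaluation of $F_k$ reveals exactly one product $O_kx$. By skipping redundant evaluations and adding unused ones, we may assume that in each period $O_k$ is revealed on exactly $N=d-1$ linearly independent vectors. Let $r_k$ be the reflection in their span. Call the \emph{transcript} the signal $y$, the coins, and all the answers up to time $2T$. It determines $\hat z_1,\dots,\hat z_{2T}$.

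Given its values on a subspace, a Haar matrix restricts to a uniformly distributed isometry between the orthogonal complements of that subspace and of its image. By induction on the evaluations, this remains true when the vectors are chosen adaptively, and the matrices remain conditionally independent. Here the final complements are lines. So, given the transcript,
\[
O_k=O_k^0\,r_k^{s_k},
\]
where $O_k^0$ is the matrix of determinant one that fits the answers, and the $s_k$ are independent uniform bits.

Let $\Phi_k^0$ be the isometry $\Phi_k$ obtained when all bits are zero, and let $R_k=(\Phi_{k-1}^0)^{-1}\circ r_k\circ\Phi_{k-1}^0$. The recursion for $\Phi_k$ gives $\Phi_k=\Phi_k^0\circ R_k^{s_k}\circ\dots\circ R_1^{s_1}$. Hence, given the transcript, $e$ is the folded path with reflections $R_k$ and points $x_k=(\Phi_k^0)^{-1}(\rho^{-k}\hat z_k)$. For $k\le T$, the hyperplane of $R_k$ contains $(\Phi_{k-1}^0)^{-1}(0)$, which is within $16\sum_{j\le T}|y_j|$ of $o=-z_0$.

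\emph{Conclusion.} By \eqref{eq:ms} and Markov's inequality, the conditional mean of $\|e\|^2_{(0,2T]}$ given the transcript is at most $A^2/8$ with probability at least $1-\lambda$. The events $16\sum_{j\le T}|y_j|>\tau^2$ and $\max_{k\le T}|e_k|>\tau$ have probabilities tending to zero as $\tau\to\infty$, since $T\le\tau$ and $A^2\le\tau^{1/2}$. By Proposition \ref{prop:fold}, for large $\tau$ the root is exposed and $\max_{k\le T}|e_k|\le\tau$ with probability at least $1-2\lambda$. Proposition \ref{prop:priv} then gives $1-\delta\le(9N+4)\lambda\le13N\lambda$, which contradicts the choice of $\lambda$.
\end{proof}

\begin{remark}
The distribution of hard instances does not depend on the mechanism, and its states have size polynomial in $\tau$. The maps \eqref{eq:hard} are Luenberger observers, with gain $h$, for the model $f_k(x)=(\rho O_k+hh^T)x$, $g_k(x)=h^Tx$. They are linear, and $N+1$ evaluations would identify them. The obstruction thus comes from the limited access to the model, and does not apply to a mechanism that is given the matrices $O_k$.
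\end{remark}

\section{Private Observers with Output Feedback}\label{sec:upper}

In this section $0<\delta\le1/2$, the integers $n,m,N$ are arbitrary, and the $\xi_k$ are independent centered Gaussian vectors with covariance $\sigma^2I_n$. Our mechanisms feed the published signal back into the observer. Their privacy rests on the following known form of adaptive Gaussian composition \cite{ST}, whose short proof we include.

\begin{lemma}\label{lem:gauss}
Let $\hat z_k=\mu_k(y;\hat z_1,\dots,\hat z_{k-1})+\xi_k$. Suppose that $\sum_k|\mu_k(y;u)-\mu_k(y';u)|^2\le\Delta^2$ for all adjacent $y,y'$ and every sequence $u$ of published values. If $\sigma=\kappa\Delta$, the mechanism is $(\epsilon,\delta)$-differentially private.
\end{lemma}

\begin{proof}
It suffices to consider finitely many outputs. Let $\Delta_k$ be the difference of the two means, which is determined by the earlier outputs. Append one fictitious Gaussian output so that $\sum_k|\Delta_k|^2=\Delta^2$ always. Under $y$, the log-likelihood ratio is $\sigma^{-2}\sum_k\langle\Delta_k,\xi_k\rangle+\Delta^2/(2\sigma^2)$. Successive conditioning gives $\E\exp(t\sum_k\langle\Delta_k,\xi_k\rangle-t^2\sigma^2\Delta^2/2)=1$ for all real $t$. So the log-likelihood ratio is Gaussian, with mean $1/(2\kappa^2)$ and variance $1/\kappa^2$. It exceeds $\epsilon$ with probability $\delta$, which implies the claim.
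\end{proof}

\subsection{A Matching Upper Bound}

Let $B=\lceil\tau^{1/N}\rceil\ge2$ and $\beta=B^{-1/2}$. The mechanism keeps $N$ copies $a^1,\dots,a^N$ of the state, all initialized at $z_0$. Let $i(k)$ be the largest $i\le N$ such that $B^{i-1}$ divides $k$. In period $k$, it performs the following steps.
\begin{enumerate}
\item Replace each $a^i$ by $F_k(a^i,y_k)$.
\item Publish $\hat z_k=a^{i(k)}+\xi_k$.
\item Replace $a^{i(k)}$ by $(1-\beta)a^{i(k)}+\beta\hat z_k$, and set $a^i=\hat z_k$ for all $i<i(k)$.
\end{enumerate}
The schedule is that of a $B$-ary tree mechanism \cite{DNPR,CSS}. The use of correlated noise within each level of a tree appears, for sums, in \cite{DMPST}.

\begin{theorem}\label{thm:upper}
With $\sigma^2=\kappa^2N/\beta$, this mechanism is $(\epsilon,\delta)$-differentially private for every admissible observer, and $\E|\hat z_k-z_k|^2\le2n\kappa^2N^2\sqrt B$ for all $k$. Hence
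\[
\err_N\le\kappa N\sqrt{2n}\,\lceil\tau^{1/N}\rceil^{1/4}.
\]
\end{theorem}

\begin{proof}
Compare two runs with adjacent inputs and the same published values. Step 1 increases the distance between corresponding copies by at most $|y_k-y_k'|$. Step 3 multiplies it by $1-\beta$ for the copy $i(k)$, and does not increase it for the others. So the two means of $\hat z_k$ differ by at most
\[
\sum_{j\le k}|y_j-y_j'|\,(1-\beta)^{\#\{l\,:\,j\le l<k,\ i(l)=i(k)\}} .
\]
For fixed $j$, the squares of these coefficients sum over $k$ to at most $N/(1-(1-\beta)^2)\le N/\beta$. By Minkowski's inequality and \eqref{eq:adj}, Lemma \ref{lem:gauss} applies with $\Delta^2=N/\beta$.

For the accuracy, consider the quantities $\E|a^i-z_k|^2$. Step 1 multiplies them by at most $\rho^2$. Step 3 adds the independent vector $\beta\xi_k$ to $a^{i(k)}$, which increases its mean squared error by $n\sigma^2/B$. For the copy $a^N$ this happens once every $B^{N-1}$ periods, and $\rho^{2B^{N-1}}\le e^{-2/B}$. So its mean squared error never exceeds $n\sigma^2/(B(1-e^{-2/B}))\le n\sigma^2$.

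A copy $a^i$ with $i<N$ is reset to a higher copy plus $\xi_k$, and receives $B-1$ corrections before its next reset. Its mean squared error thus exceeds the bound for the higher copies by at most $2n\sigma^2$. All copies therefore have mean squared error at most $(2N-1)n\sigma^2$, and $\E|\hat z_k-z_k|^2\le2Nn\sigma^2$.
\end{proof}

\subsection{Recovering the Linear Constants}

For the scalar filter $z_k=\rho z_{k-1}+y_k$, a zero-forcing mechanism \cite{LP} factors the transfer function $1/(1-\rho\zeta)$ as $W(\zeta)R(\zeta)$ and adds white noise between the factors. Its error is $\kappa\|R\|_2\|W\|_2$. The next result transfers such factorizations to all admissible observers without loss.

The proof diagonalizes two Gramians at once, as in a balanced realization \cite{Mo}. It then uses the fact that a diagonal Lyapunov function is not increased by coordinatewise contractions, which is known from the study of overflow in digital filters \cite{MMR}.

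\begin{theorem}\label{thm:transfer}
Let $p,q$ be real polynomials without zeros in the closed unit disc, with $p(0)=q(0)=1$, $\deg p\le N$ and $\deg q\le N-1$. Let $R=q/p$ and $W=p/((1-\rho\zeta)q)$. Then $\err_N\le\kappa\sqrt n\,\|R\|_2\|W\|_2$. In particular,
\begin{equation}\label{eq:const}
\err_1\le\frac{\kappa\sqrt n}{(1-\rho^2)^{1/4}},\qquad\lim_{N\to\infty}\err_N\le\frac{\kappa\sqrt n}{2\pi}\int_{-\pi}^{\pi}\frac{d\theta}{|1-\rho e^{\mathrm i\theta}|}.
\end{equation}
\end{theorem}

\begin{proof}
Choose an observable pair $(\Lambda,c^T)$ of order $N$ with $\det(I-\rho\zeta\Lambda)=(1-\rho\zeta)q(\zeta)$. By pole placement, choose $b$ so that $\hat\Lambda=\Lambda-bc^T$ satisfies $\det(I-\rho\zeta\hat\Lambda)=p(\zeta)$. The matrix $\Lambda$ has an eigenvector $g$ with eigenvalue $1$, and by observability we can normalize it so that $c^Tg=1$. The formulas for the determinant and the inverse of a rank-one update give
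\[
W=1+\rho\zeta\,c^T(I-\rho\zeta\Lambda)^{-1}b,\qquad R=c^T(I-\rho\zeta\hat\Lambda)^{-1}g .
\]
Both $\rho\Lambda$ and $\rho\hat\Lambda$ are stable. Let $Q\succ0$ and $P\succeq0$ solve
\[
Q=cc^T+\rho^2\Lambda^TQ\Lambda,\qquad P=cc^T+\rho^2\hat\Lambda^TP\hat\Lambda .
\]
Then $\|W\|_2^2=1+\rho^2b^TQb$ and $\|R\|_2^2=g^TPg$. A change of basis transforms $P$ and $Q$ by the same congruence, so we may assume that \emph{both are diagonal}.

Let these matrices act on $N$-tuples $a=(a^1,\dots,a^N)$ of vectors of $\R^n$, and write $|a|_Q^2=\sum_iQ_{ii}|a^i|^2$, and similarly $|a|_P$. Start from $a^i=g_iz_0$. In period $k$, perform the following steps.
\begin{enumerate}
\item Replace each $a^i$ by $g_iF_k(a^i/g_i,y_k)$, or by $0$ if $g_i=0$.
\item Publish $\hat z_k=c^Ta+\xi_k$.
\item Replace $a$ by $\Lambda a+b\xi_k$, which equals $\hat\Lambda a+b\hat z_k$.
\end{enumerate}

Let $x_k$ be the value of $a-gz_k$ at step 2. Then $x_1=0$ and $\hat z_k-z_k=c^Tx_k+\xi_k$. Step 1 contracts each component of the error by a factor $\rho$. As $Q$ is diagonal and $\Lambda g=g$, we get $|x_{k+1}|_Q\le\rho|\Lambda x_k+b\xi_k|_Q$. Hence
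\[
\E|x_{k+1}|_Q^2\le\E|x_k|_Q^2-\E|c^Tx_k|^2+n\sigma^2\rho^2b^TQb .
\]
Summing over $k$ shows that the error is at most $\sigma\sqrt n\,\|W\|_2$.

Now let $f_k$ be the difference of the tuples $a$ at step 2, in two runs with adjacent inputs and the same published values, and let $f_0=0$. As $P$ is diagonal, \eqref{eq:contract} gives
\[
|f_{k+1}|_P\le\rho|\hat\Lambda f_k|_P+\|R\|_2\,|y_{k+1}-y'_{k+1}| .
\]
Put $V_k^2=\sum_{j<k}|c^Tf_j|^2+|f_k|_P^2=\sum_{j\le k}|c^Tf_j|^2+\rho^2|\hat\Lambda f_k|_P^2$. Then $V_{k+1}\le V_k+\|R\|_2|y_{k+1}-y'_{k+1}|$, so that $\sum_j|c^Tf_j|^2\le\|R\|_2^2$. By Lemma \ref{lem:gauss}, we can take $\sigma=\kappa\|R\|_2$.

For the first bound in \eqref{eq:const}, take $q=1$ and $p=1-t\zeta$. Then
\[
\|R\|_2^2\|W\|_2^2=\frac{1-2\rho t+t^2}{(1-t^2)(1-\rho^2)},
\]
which equals $(1-\rho^2)^{-1/2}$ at $t=(1-\sqrt{1-\rho^2})/\rho$. For the second bound, take $q=1$ and let $p$ run through the Taylor polynomials of $(1-\rho\zeta)^{1/2}$. These converge uniformly on the closed disc to a function without zeros, so $R$ and $W$ both converge uniformly to $(1-\rho\zeta)^{-1/2}$.
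\end{proof}

\begin{remark}
The second bound in \eqref{eq:const} is $\sqrt n$ times the optimal zero-forcing error of \cite{LP} for the scalar filter, and is asymptotic to $\kappa\sqrt n\,(\ln\tau)/\pi$. The order $\ln\tau$ cannot be improved by any number of evaluations. Indeed, with inputs $y_k=\rho^kx_k$, where $x_k\in\{0,1\}$, that filter computes $\rho^k\sum_{j\le k}x_j$. For fixed $0<\epsilon\le1$ and $\delta\le1/4$, every private release of the first $\lfloor\tau\rfloor$ such sums has mean squared error $\Omega(\ln^2\tau)$ \cite[Theorem 1]{HL}.
\end{remark}

\section{Example}\label{sec:example}

The syndromic surveillance observer of \cite[Section 5.2]{LN} has two states, one measurement and rate $\rho=0.996$ in a norm $|P^{1/2}x|$. Deviations have amplitude $K_0$ and decay at rate $\alpha=0.25$. We take its numerical contraction certificate as given, and apply Remark \ref{rem:normal}. The table gives bounds on the root mean squared error due to privacy in that norm, in units of $\kappa\sqrt n\,K_0|P^{1/2}H|$, where $H$ is the observer gain.

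\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lcc}
Mechanism & Bound & Value\\ \hline
Output perturbation \cite{LN} & $\big(\frac{1+\rho\alpha}{(1-\rho\alpha)(1-\rho^2)(1-\alpha^2)}\big)^{1/2}$ & $14.9$\\
Theorem \ref{thm:transfer}, $N=1$ & $\frac{1}{(1-\alpha)(1-\rho^2)^{1/4}}$ & $4.46$\\
Theorem \ref{thm:transfer}, $N\to\infty$ & $\frac{1}{2\pi(1-\alpha)}\int_{-\pi}^\pi\frac{d\theta}{|1-\rho e^{\mathrm i\theta}|}$ & $3.23$
\end{tabular}
\end{center}

The second mechanism has essentially the same computational cost as the first. It adds about $8.2\%$ of each noise sample back to the state of the observer, and this divides the mean squared error by about $11$. By Theorem \ref{thm:lower}, for the class of observers with these dimensions, no mechanism with one evaluation per period has a better exponent as $\rho\to1$.

\section{Conclusion}

For observers that contract in a Euclidean norm and are used as black boxes, the cost of approximate differential privacy against summable deviations is governed by the number $N$ of evaluations per period. For $N<n$ it is $\tau^{1/(4N)}$ up to a logarithmic factor, and for unlimited $N$ it is logarithmic in $\tau$. Three questions remain open. The first is whether the factor $\ln\tau$ can be removed from Theorem \ref{thm:lower}. The second is the exact exponent for $\delta=0$, where the lower bound holds but our Gaussian mechanisms do not apply. The third is whether nonlinear observers still force a polynomial error when $N\ge n$ is fixed.

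\end{document}
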